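# A Block-Size Staircase for Preconditioning Two-Layer ReLU Networks on Spherical Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Natural gradient descent trains a wide two-layer ReLU network at a rate independent of the sample size, but its preconditioner couples all hidden neurons. The layer-wise optimizer LNGD couples none of them, although its convergence proof uses a dense factor. We determine what is possible in between. Take $n$ uniform inputs on the unit sphere of $\mathbb R^d$, with $n$ and the width polynomial in $d$. Allow arbitrary preconditioning inside groups of $b$ neurons, fixed before the weights are drawn. For sufficient width and $n\ge d^s\log^5d$, the best condition number of the preconditioned tangent kernel at initialization is $\Theta(n/d^s)$, where $s=1$ for single neurons, $s=2$ for pairs and $s=4$ for triples. The exponent then stays at $4$ until $b\approx d^3$, and rises by two at $b\approx d^3,d^5,\dots$. Kronecker preconditioners with a well-conditioned input factor have exponents $1,3,5,\dots$, with jumps at $b\approx d,d^3,\dots$. All jumps are located up to logarithmic factors. An explicit, data-independent rule attains the optimum for triples. At large polynomial width, it trains the nonlinear network at the natural gradient rate on up to $d^4/\log^5d$ samples. Matching iteration lower bounds hold for random labels and stable, polynomially bounded, label-independent preconditioners without momentum.

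## 1 Introduction

Natural gradient descent (NGD) [2] is affordable only after most entries of the Fisher information matrix have been discarded or factorized. KFAC [3] keeps two Kronecker factors per layer, one indexed by inputs and one by neurons. THOR [4] splits such factors into smaller blocks, and unit-wise methods [5] keep one block per neuron. Liu, Li, Gao and Wang [1] proposed LNGD, whose neuron factor is diagonal.

Existing guarantees concern the two ends of this range. For wide two-layer ReLU networks, Zhang, Martens and Grosse [6] proved that NGD with step size $\alpha$ contracts the squared error by $1-\alpha$ per step, and obtained a related rate for KFAC. Karakida and Osawa [7] showed that unit-wise NGD is equally fast at infinite width if the input dimension is at least the sample size, or if the first layer is frozen. Theorem 2 of [1] states the rate $1-\alpha$ for LNGD. Its proof, however, uses the dense neuron factor of [1, Eq. (19)], whereas the algorithm uses the diagonal factor of [1, Eq. (5)]. This leaves open how much of the dense factor the rate needs.

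Other work describes the obstacle that a preconditioner must remove. Ghorbani et al. [8] and Montanari and Zhong [9] showed that, on spherical data, the tangent kernel is close to a low-degree polynomial kernel plus a multiple of the identity. Geifman et al. [10] reshape the spectrum with a data-dependent preconditioner on the residuals. Schraudolph [11] and Raiko, Valpola and LeCun [12] remove the constant and linear parts of hidden units, an idea that our construction extends to higher degrees. Qu et al. [13] compute optimal diagonal preconditioners of a given matrix. To our knowledge, the best achievable conditioning as a function of the number of coupled neurons has not been determined.

We answer this question for the network of [1], with uniform spherical inputs and polynomial sizes. The contributions are the following.

- We prove lower bounds for every preconditioner supported on prescribed groups of $b$ neurons. Its entries may depend on the inputs, weights and labels, and the groups may overlap.
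- We match these bounds up to constant factors, for both general and Kronecker blocks, without using the data.
- We give an explicit rule for triples. For $n\ge d^4\log^5d$, it improves on every neuron-wise preconditioner by a factor of order $d^3$. Groups of $d^3/\log^5d$ neurons can beat it by at most a constant factor.
- We transfer the bounds to the training of sufficiently wide nonlinear networks, under the step restrictions of Theorem 3.

Section 2 fixes the model, and Section 3 states the results. Section 4 applies them to existing optimizers, and Section 5 concludes. The appendices contain the proofs of the theorems.

## 2 Notations and Preliminaries

We write $\|\cdot\|$ for Euclidean, $L^2$ and operator norms, and $\circ$ for the Hadamard product. The condition number $\kappa$ of a singular matrix is infinite. As in [1], the network is

$$f(\boldsymbol\theta,a,\mathbf x)=\frac1{\sqrt m}\sum_{r=1}^m a_r\max\{0,\boldsymbol\theta_r^\top\mathbf x\},$$

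and only $\boldsymbol\theta\in\mathbb R^{md}$ is trained.

**Assumption 1.** *A constant $\tau$ is fixed, $d\to\infty$, and $n,m\le d^\tau$. The rows $\mathbf x_1,\dots,\mathbf x_n$ of $\mathbf X$ are uniform on $\mathbb S^{d-1}$, $\boldsymbol\theta_r^0\sim\mathcal N(0,\mathbf I)$, and the $a_r$ are uniform signs. All are independent.*

Put $\sigma(t)=\mathbb I\{t\ge0\}$ and $\mathbf w_r=\boldsymbol\theta_r^0/\|\boldsymbol\theta_r^0\|$. The Jacobian $\mathbf J(\boldsymbol\theta)\in\mathbb R^{n\times md}$ has blocks $a_rm^{-1/2}\sigma(\boldsymbol\theta_r^\top\mathbf x_i)\mathbf x_i^\top$. With labels $\mathbf y$, predictions $\mathbf v^k$ and $\mathbf J^k=\mathbf J(\boldsymbol\theta^k)$, preconditioned descent on the squared loss is

$$\boldsymbol\theta^{k+1}=\boldsymbol\theta^k+\mathbf P^k(\mathbf J^k)^\top(\mathbf y-\mathbf v^k).\tag{1}$$

In the linearized network, a step with preconditioner $\mathbf P$ multiplies the residual by $\mathbf I-\mathbf K_{\mathbf P}$, where

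$$\mathbf K_{\mathbf P}=\mathbf J^0\mathbf P(\mathbf J^0)^\top .$$

For $b\le m$, a *$b$-pattern* is a deterministic family of at most $d^\tau$ groups $S\subseteq[m]$, each of size at most $b$. It defines two classes of preconditioners.

- The **full class** consists of all sums of matrices $\mathbf p\mathbf p^\top$, where each $\mathbf p\in\mathbb R^{md}$ is supported on the neurons of one group.
- The **Kronecker class** consists of the matrices with $d\times d$ blocks $\mathbf B_{rr'}\mathbf A$. Here $\mathbf I\preceq\mathbf A\preceq2\mathbf I$, and $\mathbf B$ is a sum of matrices $\mathbf p\mathbf p^\top$, with each $\mathbf p\in\mathbb R^m$ supported on one group.

If the groups partition $[m]$, the full class is the set of all positive semidefinite block-diagonal matrices.

Each class has a feature map $T(\mathbf w):\mathbb R^h\to L^2(\mathbb S^{d-1})$:

$$\begin{aligned}
\text{full class, } h=d:&\quad (T(\mathbf w)\mathbf p)(\mathbf x)=\sqrt d\,\sigma(\mathbf w^\top\mathbf x)\,\mathbf p^\top\mathbf x,\\
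\text{Kronecker class, } h=1:&\quad (T(\mathbf w)p)(\mathbf x)=p\,\sigma(\mathbf w^\top\mathbf x).
\end{aligned}$$

For a group $S$, let $T_S\mathbf p=\sum_{r\in S}T(\mathbf w_r)\mathbf p_r$. A further subscript, as in $T_{\ell,S}$ or $T_{<s,S}$, means projection onto the spherical harmonics of the indicated degrees.

## 3 The Block-Size Staircase

### 3.1 Lower Bound

Table 1 assigns an exponent $s$ to each range of block sizes. Throughout, a row of the table and its exponent are fixed. The positive constants $c,C$ depend only on $s$ and $\tau$. "With high probability" means with probability tending to one.

Table 1: Block sizes and exponents.

| Class | Block size | Exponent $s$ |
|---|---|---|
| Full | $b=1$ | $1$ |
| Full | $b=2$ | $2$ |
| Full | $3\le b\le d^3/\log^5d$ | $4$ |
| Full | $d^{s-3}\le b\le d^{s-1}/\log^5d$ | $6,8,10,\dots$ |
| Kronecker | $1\le b\le d/\log^5d$ | $1$ |
| Kronecker | $3d^{s-2}\le b\le d^s/\log^5d$ | $3,5,7,\dots$ |

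**Theorem 1.** *Let Assumption 1 hold, fix a $b$-pattern, and let $n\ge d^s\log^5d$. With high probability, all $\mathbf P$ in the class simultaneously satisfy*

$$\operatorname{tr}\mathbf K_{\mathbf P}\le Cd^s\|\mathbf K_{\mathbf P}\|,\qquad \kappa(\mathbf K_{\mathbf P})\ge \frac{cn}{d^s}.$$

*Proof.* See Appendix C. □

The proof shows that every function produced by one group keeps a constant fraction of its energy in degrees at most $s$, and that this remains true on the sample. For bounded $b$, one may enlarge $\tau$ and take all $b$-subsets as the pattern. In that case the bound also covers groups chosen after seeing the weights and data.

### 3.2 Cancelling Low Degrees

Partition the neurons into groups of size $b$. For $s\ge2$, let $\mathbf Q_S$ be the orthogonal projector onto $\ker T_{<s,S}$. Define the block-diagonal matrix $\mathbf P_\star$ by giving it, for $r,r'\in S$, the block

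$$a_ra_{r'}(\mathbf Q_S)_{rr'}\ \ \text{(full class)},\qquad a_ra_{r'}(\mathbf Q_S)_{rr'}\,\mathbf I\ \ \text{(Kronecker class)}.$$

For $s=1$, take $\mathbf P_\star=\mathbf I$.

For $b=3$ and $s=4$, the kernel is defined by about $d^2/2$ equations in only $3d$ unknowns. It nevertheless contains a nonzero vector. Number the neurons $1,2,3$, put $t_{rr'}=\mathbf w_r^\top\mathbf w_{r'}$, and set

$$\mathbf u_{rr'}=\frac{\mathbf w_{r'}+t_{rr'}\mathbf w_r}{1-t_{rr'}},\qquad
\mathbf p=(\mathbf u_{12}-\mathbf u_{13},\ \mathbf u_{23}-\mathbf u_{21},\ \mathbf u_{31}-\mathbf u_{32}).\tag{2}$$

Lemma 5 shows that $T_{<4,S}\mathbf p=0$. For triples in the full class, we take $\mathbf Q_S=\mathbf p\mathbf p^\top/\|\mathbf p\|^2$.

**Theorem 2.** *Let Assumption 1 hold, let $b$ divide $m$, and let $m\ge bdn\log^3d$. With high probability, $\mathbf K_\star=\mathbf K_{\mathbf P_\star}$ satisfies $\mathbf K_\star\succeq(c/d)\mathbf I$ and*

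$$\kappa(\mathbf K_\star)=1+o(1)\ \ \text{if } n\le \frac{d^s}{\log^5d},\qquad
\kappa(\mathbf K_\star)\le\frac{Cn}{d^s}\ \ \text{if } n\ge d^s\log^5d.$$

*Proof.* See Appendix D. □

At sufficient polynomial width, the two theorems identify the smallest block size that gives a bounded condition number for $n=d^\chi$ samples. In the full class it is $1$ for $\chi<1$, it is $2$ for $1<\chi<2$, and it is $3$ for $2<\chi<4$. For $4<\chi<6$ it is $d^{3+o(1)}$.

### 3.3 Algorithm Schema

Algorithm 1 implements $\mathbf P_\star$ for triples. It stores $md$ extra numbers and uses $O(md)$ operations per step beyond the gradient. It estimates no curvature matrix and computes no inverse.

**Algorithm 1** Triple cancellation

```
Require: step size η, initial weights θ, a partition into triples
1: for each triple S do
2:     compute p = (p1, p2, p3) from the initial weights by Eq. (2)
3:     z_S ← (a1·p1, a2·p2, a3·p3) / ‖p‖
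4: for k = 0, 1, 2, ... do
5:     g ← J(θ)ᵀ (v − y)
6:     for each triple S do θ_S ← θ_S − η (z_Sᵀ g_S) z_S
```

### 3.4 Convergence Analysis

The next theorem concerns iteration (1) on the nonlinear network. Call a step *stable* if $\|\mathbf K_{\mathbf P^k}\|\le2$. Equivalently, its linearization does not increase the loss for any label vector.

**Theorem 3.** *Let Assumption 1 hold, and suppose $m\ge(\Lambda dn^2)^{12}$ for some $\Lambda\ge d^2$.*

*(a) Assume the hypotheses of Theorem 2 and $|y_i|\le1$. Fix $\alpha\in(0,1)$ and take $\mathbf P^k=\alpha\mathbf P_\star/\|\mathbf K_\star\|$. With high probability, for all $k$,*

$$\|\mathbf y-\mathbf v^k\|^2\le\|\mathbf y-\mathbf v^0\|^2\cdot
\begin{cases}(1-\alpha)^k,& n\le d^s/\log^5d,\\ (1-c\alpha d^s/n)^k,& n\ge d^s\log^5d.\end{cases}$$

*(b) Assume the hypotheses of Theorem 1, and let the labels be independent uniform signs, independent of $(\mathbf X,\boldsymbol\theta^0,a)$. Let each $\mathbf P^k$ be a stable member of the class with $\|\mathbf P^k\|\le\Lambda$. Suppose that one of the following holds:*

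1. *The sequence $(\mathbf P^k)$ is determined by $(\mathbf X,\boldsymbol\theta^0,a)$.*
2. *$\mathbf P^k=\alpha_k\mathbf P$, where $\mathbf P$ is so determined and the scalars $\alpha_k\ge0$ may depend on everything.*

*Then, with high probability, $\|\mathbf y-\mathbf v^k\|^2\ge n/2$ for all $k\le cn/d^s$.*

*Proof.* See Appendix E. □

## 4 Examples

### 4.1 LNGD and Blocked Kronecker Factors

LNGD and unit-wise NGD belong to the full class with $b=1$, for any damping. For $n\ge d\log^5d$, their condition numbers are $\Omega(n/d)$, and no other choice of the diagonal factor changes this. Under Theorem 3(b), LNGD with frozen factors, no momentum and any stable adaptive learning rate needs $\Omega(n/d)$ steps.

Splitting the dense factor into small blocks does not help. The input factor of LNGD is $\sum_i\omega_i\mathbf x_i\mathbf x_i^\top$, where $\omega_i$ is the fraction of neurons active on $\mathbf x_i$ [1, Eq. (18)]. For $m,n\ge d\log^5d$, Hoeffding's inequality gives $\omega_i=\frac12+o(1)$ uniformly, and (5) below gives $\kappa(\mathbf X^\top\mathbf X)\to1$. The Kronecker rows of Table 1 therefore apply, and the condition number stays $\Omega(n/d)$ up to $b=d/\log^5d$.

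### 4.2 Exact Inverses of Fisher Blocks

Let $n\ge d$, partition the neurons into groups of size $b$, and precondition by the pseudoinverses of the Fisher blocks. Up to scale, $\mathbf K_{\mathbf P}=\sum_S\boldsymbol\Pi_S$, where $\boldsymbol\Pi_S$ projects onto the span of the columns of $\mathbf J^0$ belonging to $S$. Hence $\operatorname{tr}\mathbf K_{\mathbf P}\le md$.

Let $\boldsymbol\xi_j$ be the $j$th column of $\mathbf X$. For $r\in S$, put $\mathbf D_r=\operatorname{diag}(\sigma(\mathbf w_r^\top\mathbf x_i))$. Since $\mathbf D_r\boldsymbol\xi_j$ lies in the range of $\boldsymbol\Pi_S$, we have $\boldsymbol\xi_j^\top\boldsymbol\Pi_S\boldsymbol\xi_j\ge\|\mathbf D_r\boldsymbol\xi_j\|^2$. The right sides sum over $j$ to $\operatorname{tr}\mathbf D_r$, which is at least $n/3$ for all $r$ with high probability. Thus $\|\mathbf K_{\mathbf P}\|\ge m/(3b)$ and $\kappa(\mathbf K_{\mathbf P})\ge n/(3bd)$. For $n\ge d^4\log^5d$, these blocks need $\Omega(d^3)$ neurons to match Algorithm 1.

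Table 2: Comparison for $n\ge d^4\log^5d$ and $m\ge3dn\log^3d$.

| Preconditioner | Storage | Condition number |
|---|---|---|
| LNGD | $d^2+m$ | $\Omega(n/d)$ |
| Unit-wise NGD | $md^2$ | $\Omega(n/d)$ |
| Kronecker, $b\le d/\log^5d$ | $d^2+mb$ | $\Omega(n/d)$ |
| Undamped inverse Fisher blocks | $mbd^2$ | $\Omega(n/(bd))$ |
| Algorithm 1 | $md$ | $\Theta(n/d^4)$ |

## 5 Conclusion

On spherical data, the benefit of coupling neurons is governed by the harmonic degrees that a group can cancel. Up to logarithmic factors, a diagonal neuron factor keeps the condition number bounded for $d$ samples, and triples do so for $d^4$ samples. The next improvement requires groups of about $d^3$ neurons.

The results concern training error near initialization and do not address generalization. Theorem 3(b) does not cover momentum or unstable step schedules, which may exploit clustered eigenvalues. For growing $b$, it remains open whether choosing the groups after seeing the weights can move the thresholds.

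## References

[1] X. Liu, S. Li, K. Gao, and B. Wang. A layer-wise natural gradient optimizer for training deep neural networks. *NeurIPS*, 2024.

[2] S. Amari. Natural gradient works efficiently in learning. *Neural Computation*, 1998.

[3] J. Martens and R. Grosse. Optimizing neural networks with Kronecker-factored approximate curvature. *ICML*, 2015.

[4] M. Chen et al. THOR, trace-based hardware-driven layer-oriented natural gradient descent computation. *AAAI*, 2021.

[5] Y. Ollivier. Riemannian metrics for neural networks I: feedforward networks. *Information and Inference*, 2015.

[6] G. Zhang, J. Martens, and R. Grosse. Fast convergence of natural gradient descent for over-parameterized neural networks. *NeurIPS*, 2019.

[7] R. Karakida and K. Osawa. Understanding approximate Fisher information for fast convergence of natural gradient descent in wide neural networks. *NeurIPS*, 2020.

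[8] B. Ghorbani, S. Mei, T. Misiakiewicz, and A. Montanari. Linearized two-layers neural networks in high dimension. *Annals of Statistics*, 2021.

[9] A. Montanari and Y. Zhong. The interpolation phase transition in neural networks: memorization and generalization under lazy training. *Annals of Statistics*, 2022.

[10] A. Geifman, D. Barzilai, R. Basri, and M. Galun. Controlling the inductive bias of wide neural networks by modifying the kernel's spectrum. arXiv:2307.14531.

[11] N. Schraudolph. Centering neural network gradient factors. In *Neural Networks: Tricks of the Trade*, 1998.

[12] T. Raiko, H. Valpola, and Y. LeCun. Deep learning made easier by linear transformations in perceptrons. *AISTATS*, 2012.

[13] Z. Qu, W. Gao, O. Hinder, Y. Ye, and Z. Zhou. Optimal diagonal preconditioning. arXiv:2209.00809.

[14] K. Atkinson and W. Han. *Spherical Harmonics and Approximations on the Unit Sphere*. Springer, 2012.

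[15] I. J. Schoenberg. Positive definite functions on spheres. *Duke Mathematical Journal*, 1942.

[16] M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

[17] J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

[18] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge, 2012.

[19] S. Du, X. Zhai, B. Póczos, and A. Singh. Gradient descent provably optimizes over-parameterized neural networks. *ICLR*, 2019.

## A Notations and Standard Facts

We take $d$ large. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $d^{-\omega(1)}$. Our estimates of this kind are uniform, so polynomially many such events may be intersected.

**Spherical harmonics** [14]. The space $\mathcal H_\ell$ of degree-$\ell$ harmonics has dimension $N_\ell$. This is nondecreasing in $\ell$, and $N_\ell\sim d^\ell/\ell!$ for fixed $\ell$. An orthonormal basis, written as a vector $\mathbf Y_\ell$, satisfies

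$$\mathbf Y_\ell(\mathbf x)^\top\mathbf Y_\ell(\mathbf x')=N_\ell\, q_\ell(\mathbf x^\top\mathbf x'),$$

where $q_\ell$ is the Gegenbauer polynomial with $q_\ell(1)=1$. It follows that $|q_\ell|\le1$ on $[-1,1]$, and that $\|g\|_\infty^2\le N_\ell\|g\|^2$ for $g\in\mathcal H_\ell$. For independent uniform $\mathbf x,\mathbf x'$, the variables $q_\ell(\mathbf x^\top\mathbf x')$ are orthogonal, with second moments $1/N_\ell$. We have $q_0=1$, $q_1(t)=t$, and

$$tq_\ell(t)=\frac{\ell+d-2}{2\ell+d-2}q_{\ell+1}(t)+\frac{\ell}{2\ell+d-2}q_{\ell-1}(t).\tag{3}$$

Put $\mathbf M_\ell=(q_\ell(\mathbf x_i^\top\mathbf x_j))_{ij}\succeq0$.

By the Funk–Hecke formula, a bounded rotation-invariant kernel acts as a scalar on each $\mathcal H_\ell$. If it is continuous and positive semidefinite, it equals $\sum_\ell\beta_\ell q_\ell$ with summable $\beta_\ell\ge0$ [15]. Here $\beta_\ell$ is its trace on $\mathcal H_\ell$.

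**Concentration on the sphere** [16]. A uniform point lies within angle $\phi$ of a given set of measure at least $1/2$ with probability at least $1-2\exp(-cd\phi^2)$. In particular, independent uniform points have inner product at most $d^{-1/4}$ in absolute value, w.o.p.

**Matrix Chernoff bounds** [17]. Let $\mathbf Z_j\succeq0$ be independent $N\times N$ matrices with $\|\mathbf Z_j\|\le R$. If $\|\sum_j\mathbb E\mathbf Z_j\|\le\mu$, then $\mathbb P(\|\sum_j\mathbf Z_j\|\ge t)\le N(e\mu/t)^{t/R}$ for $t\ge e\mu$. For polynomial $N$, this gives

$$\Big\|\sum_j\mathbf Z_j\Big\|\le6\mu+R\log^2d\quad\text{w.o.p.}\tag{4}$$

By truncation, (4) also holds when the bounds $\|\mathbf Z_j\|\le R$ hold only w.o.p. If $\sum_j\mathbb E\mathbf Z_j=\mathbf I$ and $0<\epsilon\le1$, then

$$\mathbb P\Big(\Big\|\sum_j\mathbf Z_j-\mathbf I\Big\|\ge\epsilon\Big)\le2N\exp\big(-\epsilon^2/(3R)\big).\tag{5}$$

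**Low degrees of the feature maps.** Both maps satisfy $\|T(\mathbf w)\mathbf p\|^2=\|\mathbf p\|^2/2$. The function $\sigma-\frac12$ is odd almost everywhere. Hence the Kronecker map has no even degree above $0$, and the full map has no odd degree above $1$. Call a degree *active* if it is odd (Kronecker map) or even and positive (full map).

For the full map, $T_1(\mathbf w)\mathbf p=\frac12\sqrt d\,\mathbf p^\top\mathbf x$, and

$$\begin{gathered}
\mathbb E\big[(T(\mathbf w)\mathbf p)(\mathbf x)\,\mathbf x\mathbf x^\top\big]=\gamma_d\mathbf W(\mathbf w,\mathbf p),\qquad \gamma_d=\Theta(1/d),\\
\mathbf W(\mathbf w,\mathbf p)=\mathbf w\mathbf p^\top+\mathbf p\mathbf w^\top+(\mathbf p^\top\mathbf w)(\mathbf I-\mathbf w\mathbf w^\top).
\end{gathered}\tag{6}$$

To verify this, let $\mathbf w$ be the first coordinate vector and let $\mathbf z$ be standard Gaussian. The only nonzero third moments weighted by $\sigma(z_1)$ are $\mathbb E\sigma(z_1)z_1^3=2/\sqrt{2\pi}$ and $\mathbb E\sigma(z_1)z_1z_j^2=1/\sqrt{2\pi}$ for $j\ne1$. Homogeneity gives (6) with $\gamma_d=\sqrt d/(\sqrt{2\pi}\,\mathbb E\|\mathbf z\|^3)$.

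## B Functions Produced by One Group

**Lemma 1.** *Let $\mathbf w,\mathbf w'$ be independent and uniform, and let $D\subseteq\{j,j+1,\dots\}$.*

*(a) $\|\mathbb E\,T_D(\mathbf w)T_D(\mathbf w)^*\|\le h/N_j$.*

*(b) For each fixed active $\ell$, there is $c_\ell>0$ with $\|T_\ell(\mathbf w)\mathbf p\|\ge c_\ell\|\mathbf p\|$.*

*(c) If $j\ge4$ for the full map, or $j\ge1$ for the Kronecker map, then $\|T_D(\mathbf w)^*T_D(\mathbf w')\|\le2d^{-1/16}$ w.o.p.*

*Proof.* (a) The operator $\mathbb E\,TT^*$ is positive, has a rotation-invariant kernel, and has trace $h/2$. Its scalar on $\mathcal H_\ell$ is therefore at most $h/N_\ell$.

(b) Let $\mathbf w$ be the first coordinate vector. Put $\mathbf z=\sqrt d\,\mathbf x$ and $\pi_d(t)=\sqrt{N_\ell}\,q_\ell(t/\sqrt d)$. The pair $(z_1,z_2)$ converges to a standard Gaussian in law and in all moments. So the orthonormal polynomial $\pi_d$ converges coefficientwise to $\mathrm{He}_\ell/\sqrt{\ell!}$.

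Both $\pi_d(z_1)$ and its rotational derivative $\pi_d'(z_1)z_2$ lie in $\mathcal H_\ell$ and have bounded norms. For Gaussian $z$, integration by parts gives

$$\mathbb E\,\sigma(z)\mathrm{He}_\ell(z)=\frac{\mathrm{He}_{\ell-1}(0)}{\sqrt{2\pi}},\quad
\mathbb E\,\sigma(z)z\mathrm{He}_\ell(z)=\frac{\mathrm{He}_{\ell-2}(0)}{\sqrt{2\pi}},\quad
\mathbb E\,\sigma(z)\mathrm{He}'_\ell(z)=\frac{\ell\,\mathrm{He}_{\ell-2}(0)}{\sqrt{2\pi}},$$

the last two for $\ell\ge2$. Hermite polynomials of even degree do not vanish at $0$, so the first formula settles the Kronecker map. The other two settle the full map for $\mathbf p=\mathbf w$ and for $\mathbf p\perp\mathbf w$. These cases suffice, because $T_\ell(\mathbf w)^*T_\ell(\mathbf w)$ commutes with all orthogonal maps fixing $\mathbf w$.

(c) Fix $\mathbf w$. By (a), $\mathbb E\|T_D(\mathbf w)^*T_D(\mathbf w')\|_F^2\le h^2/N_j\le1/d$. So the norm in question is at most $\sqrt{2/d}$ on a set of measure at least $1/2$.

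If $\mathbf w',\mathbf w''$ make an angle $\phi$, their activation indicators differ with probability $\phi/\pi$. Cauchy–Schwarz and $\mathbb Ez_1^4\le3$ give $\|T(\mathbf w')-T(\mathbf w'')\|\le\phi^{1/4}$. Now apply concentration on the sphere with $\phi=d^{-1/4}$. □

The next lemma is an operator-valued form of known near-orthogonality estimates for independent columns; compare [8, 18].

**Lemma 2.** *Let $U_1,\dots,U_b$ be i.i.d. operators from $\mathbb R^h$ to a Hilbert space, with $bh$ polynomial in $d$ and $\|U_r\|\le1$. Suppose that $b\|\mathbb EU_1U_1^*\|\le\rho=C/\log^5d$, and that $\|U_1^*U_2\|\le2d^{-1/16}$ w.o.p. Then w.o.p., uniformly in $\mathbf p$,*

$$\Big\|\sum_rU_r\mathbf p_r\Big\|^2=\sum_r\|U_r\mathbf p_r\|^2+o(1)\|\mathbf p\|^2.$$

*Proof.* Let $\Delta$ be the norm of the block matrix $(U_r^*U_{r'})$ with its diagonal blocks set to zero. For $I\subseteq[b]$, let $U_I$ be the row of operators $(U_r)_{r\in I}$. Then $\|U_I\|^2\le1+\Delta$.

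Bisect $[b]$ recursively. Each pair of indices is separated at exactly one level, and the blocks arising at one level form a direct sum. Hence

$$\Delta\le\lceil\log_2b\rceil\max_{I,I'\text{ siblings}}\|U_I^*U_{I'}\|.$$

Fix siblings $I,I'$. For $r'\in I'$, condition on $U_{r'}$ and apply (4) to the matrices $U_{r'}^*U_rU_r^*U_{r'}$, $r\in I$. W.o.p.,

$$\|U_{r'}^*U_I\|^2\le6\rho+4d^{-1/8}\log^2d\le7\rho.$$

Next condition on $U_I$ and apply (4), truncating at $7\rho$, to the matrices $U_I^*U_{r'}U_{r'}^*U_I$, $r'\in I'$. W.o.p.,

$$\|U_I^*U_{I'}\|^2\le6\rho\|U_I\|^2+7\rho\log^2d.$$

A union bound gives $\Delta^2\le C(1+\Delta)/\log d$, so $\Delta=o(1)$. □

**Lemma 3.** *Let $|S|=b$ and fix an active degree $L>\max(s,3)$. W.o.p., for all $\mathbf p$,*

$$\|T_{\le s,S}\mathbf p\|\ge c\|\mathbf p\|,\qquad
\|T_{\ge s,S}\mathbf p\|\le C\|\mathbf p\|,\qquad
\|T_{L,S}\mathbf p\|\ge \tfrac12c_L\|\mathbf p\|.\tag{7}$$

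*Proof.* Outside the first two rows of Table 1, the degree $s$ is active and $bh/N_s\le C/\log^5d$. By Lemma 1, we may apply Lemma 2 to $T_D(\mathbf w_r)$ for $D=\{s\}$, $D=\{s,s+1,\dots\}$ and $D=\{L\}$. Together with Lemma 1(b), this gives the three bounds.

In the first two rows, the third bound follows in the same way. The second holds because $b\le2$. For $b=1$, the first follows from $\|T_1(\mathbf w)\mathbf p\|=\|\mathbf p\|/2$.

It remains to prove the first bound for $b=2$. For traceless symmetric $\mathbf E$, the function $\mathbf x^\top\mathbf E\mathbf x\in\mathcal H_2$ has squared norm $2\|\mathbf E\|_F^2/(d(d+2))$. By (6), $\|T_{2,S}(\mathbf u,-\mathbf u)\|$ is therefore at least a constant times the Frobenius norm of the traceless part of

$$\mathbf R=(\mathbf w_1-\mathbf w_2)\mathbf u^\top+\mathbf u(\mathbf w_1-\mathbf w_2)^\top-(\mathbf u^\top\mathbf w_1)\mathbf w_1\mathbf w_1^\top+(\mathbf u^\top\mathbf w_2)\mathbf w_2\mathbf w_2^\top.$$

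Since $\operatorname{rank}\mathbf R\le3$, that part has squared norm at least $(1-3/d)\|\mathbf R\|_F^2$.

Suppose first that $\mathbf w_1\perp\mathbf w_2$, and write $\mathbf u=u_1\mathbf w_1+u_2\mathbf w_2+\mathbf u_\perp$. Then

$$\|\mathbf R\|_F^2=u_1^2+u_2^2+2(u_1-u_2)^2+4\|\mathbf u_\perp\|^2\ge\|\mathbf u\|^2.$$

The matrix $\mathbf R$ is $O(\|\mathbf u\|)$-Lipschitz in $\mathbf w_2$, and $\mathbf w_1^\top\mathbf w_2=o(1)$ w.o.p. Thus $\|T_{2,S}(\mathbf u,-\mathbf u)\|\ge c\|\mathbf u\|$ for all $\mathbf u$.

Write a general $\mathbf p$ as $(\mathbf u,-\mathbf u+\mathbf u')$. Then $\|T_{1,S}\mathbf p\|=\|\mathbf u'\|/2$ and $\|T_{2,S}\mathbf p\|\ge c\|\mathbf u\|-\|\mathbf u'\|$. These two estimates give the first bound. □

## C Proof of Theorem 1

Enlarging groups enlarges the class, so assume that all groups have size $b$. For a function $f$, write $\mathbf f=(f(\mathbf x_i))_i$. Let $\mathbf Y$ be the matrix of an orthonormal basis of $\mathcal H_{\le s}$ evaluated on the sample, and put

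$$\boldsymbol\Gamma=\mathbf Y\mathbf Y^\top=\sum_{\ell\le s}N_\ell\mathbf M_\ell.$$

**Lemma 4.** *If $n\ge d^s\log^5d$, then w.o.p. every $f=T_S\mathbf p$ satisfies $\mathbf f^\top\boldsymbol\Gamma\mathbf f\ge cn\|\mathbf f\|^2$.*

*Proof.* Every row of Table 1 has $bh\le d^s$. For $\ell<s$, Lemma 1(a) and (4) give, w.o.p.,

$$N_\ell\|T_{\ell,S}\|^2\le6bh+N_\ell\log^2d\le Cd^s.$$

For $\ell=s$, the bound $Cd^s$ follows from (7). Define $T_{>s,S}\mathbf p$ pointwise as $T_S\mathbf p-T_{\le s,S}\mathbf p$. Then

$$\|T_{>s,S}\mathbf p\|_\infty\le\Big(\sqrt{bh}+\sum_{\ell\le s}\sqrt{N_\ell}\,\|T_{\ell,S}\|\Big)\|\mathbf p\|\le Cd^{s/2}\|T_{>s,S}\mathbf p\|,$$

where the last step uses the third bound in (7).

Hence $\|g\|_\infty^2\le Cd^s\|g\|^2$ on the orthogonal sum $\mathcal V=\mathcal H_{\le s}\oplus\operatorname{range}T_{>s,S}$. Equivalently, an orthonormal basis $\boldsymbol\psi$ of $\mathcal V$ has $\|\boldsymbol\psi(\mathbf x)\|^2\le Cd^s$ everywhere.

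Condition on the weights. Apply (5) to $\boldsymbol\psi(\mathbf x_i)\boldsymbol\psi(\mathbf x_i)^\top/n$, with $R=C/\log^5d$ and $\epsilon=1/\log d$. W.o.p.,

$$|\mathbf f^\top\mathbf g/n-\langle f,g\rangle|\le\epsilon\|f\|\|g\|\qquad\text{for all }f,g\in\mathcal V.$$

Take $f=T_S\mathbf p$ and $g=T_{\le s,S}\mathbf p$. By (7), $\|f\|\le C\|g\|$. Since $\langle f,g\rangle=\|g\|^2$, we obtain $\mathbf f^\top\mathbf g\ge n\|g\|^2/2$. Also $\mathbf g=\mathbf Y\boldsymbol\xi$ for some $\boldsymbol\xi$ with $\|\boldsymbol\xi\|=\|g\|$. Therefore $\|\mathbf Y^\top\mathbf f\|\ge cn\|f\|$. Combining this with $\|\mathbf f\|^2\le2n\|f\|^2$ proves the lemma. □

*Proof of Theorem 1.* Assume the conclusion of Lemma 4 for every group.

In the full class, $\mathbf K_{\mathbf P}$ is a sum of matrices $\mathbf f\mathbf f^\top$ covered by the lemma. Hence

$$cn\operatorname{tr}\mathbf K_{\mathbf P}\le\operatorname{tr}(\mathbf K_{\mathbf P}\boldsymbol\Gamma)\le\|\mathbf K_{\mathbf P}\|\operatorname{tr}\boldsymbol\Gamma\le Cnd^s\|\mathbf K_{\mathbf P}\|.$$

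In the Kronecker class, replacing $\mathbf A$ by $\mathbf I$ changes the trace and the norm by a factor of at most two. So let $\mathbf A=\mathbf I$. Then $\mathbf K_{\mathbf P}=\mathbf M_1\circ\mathbf H$, where $\mathbf H$ is a sum of matrices $\mathbf f\mathbf f^\top$ covered by the lemma. Note that $\operatorname{tr}\mathbf H=\operatorname{tr}\mathbf K_{\mathbf P}$. Put

$$\boldsymbol\Xi=\mathbf M_1+\sum_{\ell<s}N_\ell\mathbf M_\ell\succeq0,\qquad\operatorname{tr}\boldsymbol\Xi\le Cnd^{s-1}.$$

By (3),

$$\mathbf M_1\circ\boldsymbol\Xi\succeq\frac1d\mathbf M_0+\frac12\sum_{\ell<s}N_\ell\mathbf M_{\ell+1}\succeq\frac cd\boldsymbol\Gamma.$$

It follows that

$$Cnd^{s-1}\|\mathbf K_{\mathbf P}\|\ge\operatorname{tr}(\mathbf K_{\mathbf P}\boldsymbol\Xi)=\operatorname{tr}\big(\mathbf H(\mathbf M_1\circ\boldsymbol\Xi)\big)\ge\frac{cn}d\operatorname{tr}\mathbf K_{\mathbf P}.$$

In both classes, the bound on $\kappa$ follows from $\lambda_{\min}(\mathbf K_{\mathbf P})\le\operatorname{tr}\mathbf K_{\mathbf P}/n$. □

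## D Proof of Theorem 2

**Lemma 5.** *For linearly independent $\mathbf w_1,\mathbf w_2,\mathbf w_3$, the vector (2) is nonzero and satisfies $T_{<4,S}\mathbf p=0$.*

*Proof.* The coefficient of $\mathbf w_2$ in $\mathbf p_1$ is nonzero. Since $\mathbf u_{rr'}-\mathbf u_{r'r}=\mathbf w_{r'}-\mathbf w_r$, we have $\mathbf p_1+\mathbf p_2+\mathbf p_3=0$. So $T_S\mathbf p$ has no odd part. Moreover,

$$\mathbf W(\mathbf w_r,\mathbf u_{rr'})=\frac{\mathbf w_r\mathbf w_{r'}^\top+\mathbf w_{r'}\mathbf w_r^\top+2t_{rr'}\mathbf I}{1-t_{rr'}}$$

is symmetric in $r,r'$. Hence $\sum_r\mathbf W(\mathbf w_r,\mathbf p_r)=0$. By (6), $T_S\mathbf p$ is orthogonal to all quadratic forms, and these span $\mathcal H_0\oplus\mathcal H_2$. □

*Proof of Theorem 2.* For $s=1$, view $\mathbf P_\star=\mathbf I$ as coming from the full map with $b=1$ and $\mathbf Q_S=\mathbf I$.

**Step 1: rank.** We claim that $\operatorname{rank}\mathbf Q_S\ge b/5$ almost surely. This is clear for $s=1$. For pairs, the rank is at least $2d-(d+1)$. For $s=4$, disjoint triples give rank at least $\lfloor b/3\rfloor$. In the remaining cases, degree $s-1$ is absent from the feature map. The kernel is then defined by at most $\sum_{\ell\le s-2}N_\ell\le bh/2$ equations in $bh$ unknowns.

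**Step 2: the mean kernel.** Write $(T_S\mathbf p)(\mathbf x)=\boldsymbol\phi_S(\mathbf x)^\top\mathbf p$, so that $\|\boldsymbol\phi_S(\mathbf x)\|^2\le bh$. Consider the kernel

$$\mathbb E\,\boldsymbol\phi_S(\mathbf x)^\top\mathbf Q_S\boldsymbol\phi_S(\mathbf x'),$$

with the expectation taken over the weights. It is positive semidefinite, and it is continuous by dominated convergence. It is rotation-invariant because the construction of $\mathbf Q_S$ commutes with rotations. So it equals $\sum_\ell\beta_\ell q_\ell(\mathbf x^\top\mathbf x')$, where

$$\beta_\ell=\mathbb E\|T_{\ell,S}\mathbf Q_S\|_F^2.$$

Put $\beta=\sum_\ell\beta_\ell$, and fix an active $L>\max(2\tau,s,3)$. For $s\ge2$, we have $\beta_\ell=0$ for $\ell<s$. By (7), $\beta\le C\,\mathbb E\operatorname{rank}\mathbf Q_S$ and $\beta_L\ge c\,\mathbb E\operatorname{rank}\mathbf Q_S$. The event where (7) fails contributes only $bh\,d^{-\omega(1)}$ to these expectations. Thus

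$$\beta_L\ge c\beta,\qquad\beta\ge cb.\tag{8}$$

For $s=1$, we have $\beta=d/2$, and (8) follows from Lemma 1(b). In this case $\beta_0\le1/2=\beta/d$, because $T_0$ has rank one.

**Step 3: its spectrum on the sample.** Let $\bar{\mathbf K}=\sum_\ell\beta_\ell\mathbf M_\ell$. By orthogonality,

$$\mathbb E\Big\|\sum_{\ell\ge L}\beta_\ell(\mathbf M_\ell-\mathbf I)\Big\|_F^2\le\frac{n^2\beta^2}{N_L}=o(\beta^2).$$

With high probability, this sum has norm $o(\beta)$. Then (8) gives $\bar{\mathbf K}\succeq c\beta\mathbf I$.

For $s\le\ell<L$, the matrix $\mathbf M_\ell$ is the Gram matrix of the independent unit vectors $\mathbf Y_\ell(\mathbf x_i)/\sqrt{N_\ell}$. Their second moment matrix is $\mathbf I/N_\ell$.

- If $n\ge d^s\log^5d$, then (4) gives $\|\mathbf M_\ell\|\le Cn/d^s$.
- If $n\le d^s/\log^5d$, then Lemma 2 gives $\|\mathbf M_\ell-\mathbf I\|=o(1)$. Its last hypothesis holds because $q_\ell(t)=t^\ell+O(1/d)$, by (3).

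For $s=1$, the remaining term satisfies $\|\beta_0\mathbf M_0\|\le\beta n/d$. Therefore $\|\bar{\mathbf K}\|\le C\beta n/d^s$ in the first case, and $\|\bar{\mathbf K}-\beta\mathbf I\|=o(\beta)$ in the second.

**Step 4: finite width.** Condition on inputs for which Step 3 holds. Let $\mathbf V_S$ have rows $\boldsymbol\phi_S(\mathbf x_i)^\top$, and put

$$\hat{\mathbf K}=\frac bm\sum_S\mathbf V_S\mathbf Q_S\mathbf V_S^\top.$$

The summands are independent, and $\mathbb E\hat{\mathbf K}=\bar{\mathbf K}$. After multiplication by $\bar{\mathbf K}^{-1/2}$ on both sides, each summand has norm at most

$$\frac bm\cdot\frac{nbh}{cb}\le\frac C{\log^3d}.$$

By (5) with $\epsilon=(\log d)^{-1/2}$, w.o.p. $(1-\epsilon)\bar{\mathbf K}\preceq\hat{\mathbf K}\preceq(1+\epsilon)\bar{\mathbf K}$.

For the full map, $\mathbf K_\star=\hat{\mathbf K}/(bd)$. For the Kronecker map, $\mathbf K_\star=\mathbf M_1\circ\hat{\mathbf K}/b$. Since $\mathbf M_1\succeq0$ has unit diagonal, the Schur product theorem places the latter spectrum between the extreme eigenvalues of $\hat{\mathbf K}/b$. All claims now follow from Step 3 and (8). □

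## E Proof of Theorem 3

We use the standard argument that few activations change in a wide network [6, 19]. Put $\mathbf e^k=\mathbf y-\mathbf v^k$, $\mathbf K^k=\mathbf K_{\mathbf P^k}$ and $\delta=3/(dn)$. Let $\mathcal B$ be the ball of radius $m^{1/12}$ around $\boldsymbol\theta^0$.

**Lemma 6.** *With probability at least $1-1/d$, every step of (1) with $\boldsymbol\theta^k,\boldsymbol\theta^{k+1}\in\mathcal B$ and $\|\mathbf P^k\|\le\Lambda$ satisfies*

$$\|\mathbf e^{k+1}-(\mathbf I-\mathbf K^k)\mathbf e^k\|\le\delta\|\mathbf e^k\|.$$

*Proof.* By Markov's inequality, with the stated probability at most $dnm^{2/3}$ pairs $(i,r)$ have $|\mathbf x_i^\top\boldsymbol\theta_r^0|\le m^{-1/3}$. At any point of $\mathcal B$, at most $m^{5/6}$ neurons have moved by more than $m^{-1/3}$. No other activation can change. So, throughout $\mathcal B$,

$$\|\mathbf J(\boldsymbol\theta)-\mathbf J^0\|_F^2\le\frac{dnm^{2/3}+nm^{5/6}}m\le2nm^{-1/6}.$$

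Let $\bar{\mathbf J}$ be the average Jacobian along the step. Then $\mathbf e^{k+1}=\mathbf e^k-\bar{\mathbf J}\mathbf P^k(\mathbf J^k)^\top\mathbf e^k$. All Jacobians have norm at most $\sqrt n$, so

$$\|\bar{\mathbf J}\mathbf P^k(\mathbf J^k)^\top-\mathbf K^k\|\le2\sqrt2\,n\Lambda m^{-1/12}\le\delta.\qquad\square$$

Since $\mathbb E\|\mathbf v^0\|^2=n/2$, with high probability both $\|\mathbf v^0\|$ and $\|\mathbf e^0\|$ are at most $\sqrt n\log d$. Step $j$ has length at most $\Lambda\sqrt n\|\mathbf e^j\|$, and $m^{1/12}\ge\Lambda dn^2$. Consequently,

$$\sum_{j\le k}\|\mathbf e^j\|\le\frac{dn}{\log d}\|\mathbf e^0\|\quad\Longrightarrow\quad\boldsymbol\theta^{k+1}\in\mathcal B.\tag{9}$$

*Proof of (a).* Write $\kappa=\kappa(\mathbf K_\star)$. By Theorem 2, $\|\mathbf P^k\|\le Cd\le\Lambda$ and $\kappa\le2n$. In particular $\delta\le\alpha/(2\kappa)$. While the iterates stay in $\mathcal B$, Lemma 6 gives

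$$\|\mathbf e^{k+1}\|\le(1-\alpha/\kappa+\delta)\|\mathbf e^k\|\le\big(1-\alpha/(2\kappa)\big)\|\mathbf e^k\|.$$

The residual norms then sum to at most $4n\|\mathbf e^0\|/\alpha$. By (9) and induction, the iterates never leave $\mathcal B$.

If $\kappa=1+o(1)$, the square of the first contraction factor tends to $(1-\alpha)^2<1-\alpha$. If $\kappa\le Cn/d^s$, the second factor gives the stated rate. □

*Proof of (b).* Let $C_1$ be the constant in the trace bound of Theorem 1. Put $k_0=\lfloor c_0n/d^s\rfloor$, where $c_0=\min\{1,1/(400C_1)\}$. Define the linearized residuals by $\tilde{\mathbf e}^0=\mathbf e^0$ and $\tilde{\mathbf e}^{k+1}=(\mathbf I-\mathbf K^k)\tilde{\mathbf e}^k$.

Stability gives $\|\mathbf I-\mathbf K^k\|\le1$. By Lemma 6, (9) and induction, for all $k\le k_0\le n$,

$$\|\mathbf e^k\|\le(1+\delta)^k\|\mathbf e^0\|\le2\|\mathbf e^0\|,\qquad
\|\mathbf e^k-\tilde{\mathbf e}^k\|\le2k\delta\|\mathbf e^0\|=o(\sqrt n).$$

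The norms $\|\tilde{\mathbf e}^k\|$ are nonincreasing. It therefore suffices to prove $\|\tilde{\mathbf e}^{k_0}\|\ge0.8\sqrt n$.

Condition on $(\mathbf X,\boldsymbol\theta^0,a)$. For a fixed matrix $\mathbf R$ with $\|\mathbf R\|\le1$, the variable $\mathbf y^\top\mathbf R\mathbf e^0$ has mean $\operatorname{tr}\mathbf R$. Its variance is at most $2n+\|\mathbf v^0\|^2=o(n^2)$. By Chebyshev's inequality, with high probability,

$$\|\mathbf R\mathbf e^0\|\ge\operatorname{tr}\mathbf R/\sqrt n-o(\sqrt n).\tag{10}$$

In case 1, take $\mathbf R=(\mathbf I-\mathbf K^{k_0-1})\cdots(\mathbf I-\mathbf K^0)$. Telescoping expresses $\mathbf I-\mathbf R$ as a sum of the matrices $\mathbf K^k$, each multiplied by a contraction. Hence

$$\operatorname{tr}\mathbf R\ge n-\sum_{k<k_0}\operatorname{tr}\mathbf K^k\ge n-2C_1d^sk_0\ge0.9n,$$

and (10) finishes this case.

In case 2, at most $n/10$ eigenvalues of $\mathbf K_{\mathbf P}$ exceed $10C_1d^s\|\mathbf K_{\mathbf P}\|/n$. Let $\mathbf R$ project onto the remaining eigenvectors. Its range is invariant under every $\mathbf K^k$, and stability gives $\mathbf K^k\preceq(20C_1d^s/n)\mathbf I$ there. By (10),

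$$\|\tilde{\mathbf e}^{k_0}\|\ge(1-20C_1c_0)\|\mathbf R\mathbf e^0\|\ge0.95\,(0.9-o(1))\sqrt n\ge0.8\sqrt n.\qquad\square$$
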